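# On the Sample Complexity of Off-Policy Evaluation with Feature Coverage and Concentrability: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation estimates the value of one policy from trajectories logged by another, and its cost can grow exponentially with the horizon $H$. Feature coverage and concentrability are the standard assumptions meant to prevent this growth. When only the target policy has linear action values, exponential lower bounds are known under versions of each assumption. Under the two together, the sample complexity was not known to be subexponential or to be superpolynomial. In this work, we show that it is both. Suppose that the importance ratios are at most $B$, the all-policy concentrability coefficient is at most $C$, and the feature covariances have eigenvalues at least $1/L$. Then, up to polynomial factors, $\exp\big((6H\log B\log C\log L)^{1/3}\big)$ trajectories suffice. We prove a lower bound of the same form with $C$ replaced by $C/(8BH^2)$, which holds even with two actions and one feature. Our estimator tests multistep Bellman errors against the part of a value difference that clipping removes. A convex variant runs in time polynomial in the sample size and loses a constant factor in the exponent. If trajectories are replaced by independent transitions, the cube root becomes a square root.

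## 1 Introduction

Off-policy evaluation is a basic task in reinforcement learning whenever a new policy cannot be tried directly. Importance sampling solves it without a model (Precup et al., 2000), but with a variance that can be exponential in the horizon (Liu et al., 2018). Value function approximation is the usual remedy. Its simplest justification is *linear realizability*: the action values of the target policy are linear in known features. How much this assumption reduces the cost of evaluation depends on how well the data cover the problem.

Two notions of coverage are widely used. *Feature coverage* requires well-conditioned feature covariances. Wang et al. (2021) proved that evaluation can require exponentially many samples even under the best possible feature coverage, and Amortila et al. (2020) and Zanette (2021) obtained related lower bounds. *Concentrability* requires the data distribution to dominate the state–action distribution of every policy (Munos, 2003; Chen and Jiang, 2019). Foster et al. (2022) proved that it is also insufficient when the data are isolated transitions, and they asked whether trajectories could avoid their lower bound.

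For trajectory data, the answer depends on what is realizable. If the action values of *every* policy are linear, concentrability gives polynomial sample complexity (Tkachuk et al., 2024, 2025). If only the target policy is realizable, Jia et al. (2024) ruled out polynomial sample complexity. Their concentrability coefficient refers to the target policy alone, and they do not impose feature coverage.

Two questions therefore remain when the target policy is linearly realizable and the trajectories satisfy both coverage conditions. First, can the exponential dependence on $H$ be avoided? To our knowledge, the available worst-case bounds, from importance sampling and from least-squares policy evaluation (Wang et al., 2021), are exponential. Sharper guarantees use other coefficients, such as pushforward concentrability (Xie and Jiang, 2021) or feature-dynamics coverage (Amortila et al., 2026). Second, is the sample complexity polynomial? None of the lower bounds above is stated for this setting.

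We answer the first question positively and the second negatively. Our contributions are the following.

1. **A cube-root upper bound.** Let $G_H$ be the $H$th smallest of the numbers $L^jC^iB^k$, where $j,i,k$ are nonnegative integers. We give an estimator that needs $\widetilde O(dBH^4G_H/\varepsilon^2)$ trajectories for accuracy $\varepsilon$ with $d$ features. The factor $G_H$ satisfies $\log G_H\le(6H\log B\log C\log L)^{1/3}$.

2. **A lower bound of the same form.** Every estimator needs $\Omega(G_H/(H\varepsilon^2))$ trajectories, where $G_H$ is now computed with $C/(8BH^2)$ in place of $C$. For fixed $B$ and $L$, this determines the order of the exponent when $C=H^a$ with $a>2$. It determines the leading constant when $\log H\ll\log C\ll\sqrt H$.

3. **A computationally efficient estimator.** One convex quadratic program attains the cube-root exponent within a factor of $9^{1/3}$.

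4. **The role of coverage and of trajectories.** The exponent becomes a square root in $H$ if either coverage condition is removed, or if the trajectories are broken into independent transitions.

The upper bounds hold for every value of $C$. The lower bound requires $C\ge16BH^2$, and we do not determine the sample complexity for smaller $C$. As in Tkachuk et al. (2025), the behavior policy is known.

Our estimators compare candidate value functions through test functions, as in Xie and Jiang (2021) and Zanette and Wainwright (2022). The efficient estimator is a multistep form of the kernel loss of Feng et al. (2019). Balancing the length of a block of steps against the number of blocks is known to give $\exp(\widetilde O(\sqrt H))$ bounds in other reinforcement learning problems (Kane et al., 2023; Li, 2026). To pass below the square root, we truncate the error at a level, as in the method of Stampacchia (1965) for elliptic equations. This lets the two coverage conditions act on different time scales. The lower bound uses hidden state types, following Foster et al. (2022) and Jia et al. (2024), and a resampling action, following Jia et al. (2024). We combine these devices in a nested construction that also preserves feature coverage.

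Section 2 describes the setting, and Section 3 defines the estimators. Sections 4 and 5 present the upper and lower bounds. Section 6 examines the role of each assumption, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

This section sets up the evaluation problem and the coverage conditions. It then records basic properties of multistep errors and defines the quantity that governs our bounds.

### 2.1 Off-Policy Evaluation and Linear Realizability

We consider a Markov decision process with a finite action set and finite, disjoint state layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size. The initial state $S_1$ has a known distribution $\nu$. Given $X_t=(S_t,A_t)$, the reward $R_t\in[-1,1]$ and the next state $S_{t+1}$ are drawn jointly from an unknown kernel. Layer $H+1$ is terminal, and all value functions vanish there.

The learner knows a target policy $\pi$ and a behavior policy $b$, and observes $n$ independent trajectories generated by $b$. Let $Q_t$ be the action-value function of $\pi$ at layer $t$. For a sequence of functions $q=(q_t)$, write
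$$q_t(s,\pi)=\sum_a\pi(a\mid s)q_t(s,a),\qquad V(q)=\sum_s\nu(s)q_1(s,\pi).$$
The goal is to estimate $V^\pi=V(Q)$.

**Assumption 1 (Linear realizability).** There is a known feature map $\phi$ with values in the Euclidean unit ball of $\mathbb R^d$ such that, for every $t$, $Q_t=\phi^\top\theta_t$ for some $\theta_t\in\mathbb R^d$.

Let $\mu_t$ be the distribution of $X_t$ under $b$. For a function $f$ on layer $t$, $\|f\|_p$ is its $L^p(\mu_t)$ norm and $\|f\|_\infty$ is its maximum absolute value. The Euclidean norm of a vector or tensor is $|\cdot|$. We write $\mathbb E$ for expectation under $b$ and $\widehat{\mathbb E}$ for the sample average.

### 2.2 Coverage Conditions

The following conditions have parameters $B,C,L>1$.

**Condition 1 (Overlap).** For all $(s,a)$, $\pi(a\mid s)\le B\,b(a\mid s)$.

**Condition 2 (Concentrability).** Under every policy, and for every $t$ and $x$, the probability that $X_t=x$ is at most $C\mu_t(x)$.

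**Condition 3 (Feature coverage).** For every $t$, $\mathbb E[\phi(X_t)\phi(X_t)^\top]\succeq L^{-1}I$.

Condition 3 forces $L\ge d$, so $L=d$ is the best possible feature coverage. Setting $C=\infty$ or $L=\infty$ means that the corresponding condition is dropped.

The *minimax sample complexity* $N^*$ is the least $n$ for which some estimator satisfies $|\widehat V-V^\pi|\le\varepsilon$ with probability at least $3/4$ on every problem obeying Assumption 1 and Conditions 1–3. It depends on $(\varepsilon,H,d,B,C,L)$.

### 2.3 Properties of Multistep Errors

For $k\ge1$ and $t+k\le H+1$, define the importance weight and the $k$-step temporal-difference error by
$$W_{t,k}=\prod_{u=t+1}^{t+k-1}\frac{\pi(A_u\mid S_u)}{b(A_u\mid S_u)},\qquad
\delta_{t,k}(q)=W_{t,k}\Big(\sum_{u=t}^{t+k-1}R_u+q_{t+k}(S_{t+k},\pi)-q_t(X_t)\Big).$$
Let $(P_{t,k}g)(x)$ be the expectation of $g(X_{t+k})$ when $X_t=x$ and $\pi$ is followed afterward. A change of measure and the Bellman equation give
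$$\mathbb E[\delta_{t,k}(q)\mid X_t]=\big(P_{t,k}(q_{t+k}-Q_{t+k})-(q_t-Q_t)\big)(X_t).\tag{1}$$

Each condition supplies one estimate. Since $\mathbb E[W_{t,k}\mid X_t]=1$, Condition 1 gives
$$W_{t,k}\le B^{k-1},\qquad\mathbb E[W_{t,k}^2\mid X_t]\le B^{k-1},\qquad|V(q)-V^\pi|\le\sqrt B\,\|q_1-Q_1\|_2.\tag{2}$$
Apply Condition 2 to the policy that follows $b$ through layer $t$ and $\pi$ afterward. With Jensen's inequality, it gives
$$\|P_{t,k}g\|_p\le C^{1/p}\|g\|_p,\qquad 1\le p<\infty.\tag{3}$$
Finally, on every layer, Condition 3 gives
$$\|\phi^\top\theta\|_\infty\le|\theta|\le\sqrt L\,\|\phi^\top\theta\|_2.\tag{4}$$

### 2.4 The Growth Factor and Its Schedule

Give each triple $(j,i,k)$ of nonnegative integers the *weight* $L^jC^iB^k$, with $\infty^0=1$. The *growth factor* $G_H(B,C,L)$ is the $H$th smallest weight, counted with multiplicity.

**Lemma 1 (Size of the growth factor).** Let $a_1,\dots,a_m$, with $m\ge1$, be the logarithms of those parameters among $B,C,L$ that are finite. Then
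$$\Big(m!\,H\prod_ra_r\Big)^{1/m}-\sum_ra_r\le\log G_H(B,C,L)\le\Big(m!\,H\prod_ra_r\Big)^{1/m}.$$

The proof is in Appendix C.

A finite set of triples that is closed under decreasing a coordinate defines a *schedule*. We list its triples in lexicographic order and assign them to layers $1,2,\dots$. The layers with first coordinate $j$ form *epoch* $j$, and those with first coordinates $(j,i)$ form *block* $(j,i)$. We write $J$ for the number of epochs, $I_j$ for the number of blocks in epoch $j$, and $k_{j,i}$ for the length of block $(j,i)$. Schedules are used in both the upper and the lower bound.

## 3 The Clipping Estimator and Its Kernel Variant

By (1), the error $\delta_{t,k}(Q)$ is orthogonal to every function of $X_t$. This section defines two estimators that enforce this orthogonality for different families of functions.

### 3.1 The Clipping Estimator

For $\tau\ge0$, let $\operatorname{clip}_\tau$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. Define the *excess*
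$$\operatorname{ex}_\tau(z)=z-\operatorname{clip}_\tau(z)=\operatorname{sign}(z)\max\{|z|-\tau,0\}.$$

Set $\omega=H/n$. The functions $\phi^\top\theta$ on layer $t$ with $\|\phi^\top\theta\|_\infty\le H$ form a ball in a normed space of dimension at most $d$. This ball therefore contains an $\omega$-net $\mathcal N_t$, in the norm $\|\cdot\|_\infty$, with at most $(3n)^d$ elements. For a failure probability $\alpha\in(0,1)$, let
$$\iota=\log\frac{4H^2(3n)^{3d+1}}{\alpha},\qquad\beta_k=H\sqrt{\frac{B^{k-1}\iota}{n}}.$$

A candidate $q\in\prod_t\mathcal N_t$ is *accepted* if
$$\big|\widehat{\mathbb E}[\psi(X_t)\,\delta_{t,k}(q)]\big|\le7\beta_k\big(\widehat{\mathbb E}[\psi(X_t)^2]\big)^{1/2}+36\beta_k^2\tag{5}$$
for all $t$ and $k$ and all test functions
$$\psi=\operatorname{ex}_\tau(q_t-q'),\qquad q'\in\mathcal N_t,\quad\tau\in\{0,\omega,2\omega,\dots,2H\}.$$
The *clipping estimator* returns $V(\widehat q)$ for any accepted candidate $\widehat q$, or zero if there is none. It does not need to know $C$ or $L$.

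### 3.2 The Kernel Estimator

Searching the nets is computationally expensive. Polynomial test functions avoid this search.

Fix an integer $k\ge1$ and an even integer $p\ge2$. Let $m=\lceil H/k\rceil$, let $t_r=1+rk$ for $0\le r<m$, and let $t_m=H+1$. For $w=(w_0,\dots,w_{m-1})$, set $q^w_{t_r}=\phi^\top w_r$ and
$$\widehat g_r(w)=\widehat{\mathbb E}\big[\phi(X_{t_r})^{\otimes(p-1)}\,\delta_{t_r,\,t_{r+1}-t_r}(q^w)\big].$$
The *kernel estimator* returns $V(q^{\widehat w})$, where
$$\widehat w\in\arg\min\Big\{\sum_r|\widehat g_r(w)|^2:\ |w_r|\le H\sqrt L\text{ for all }r\Big\}.$$

The objective is a convex quadratic in at most $dH$ variables. The tensors enter only through the kernel $(\phi(x)^\top\phi(x'))^{p-1}$. Its coefficients can therefore be computed with $n^2\operatorname{poly}(d,H,p)$ arithmetic operations.

## 4 Upper Bound Analysis

We first state the guarantees for the two estimators. We then present the error recursion behind the cube root.

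### 4.1 Main Upper Bounds

**Theorem 2 (Accuracy of the clipping estimator).** Suppose that Assumption 1 and Conditions 1–3 hold, where $C$ and $L$ may be infinite. Let $G_H=G_H(B,C,L)$. With probability at least $1-\alpha$, the clipping estimator satisfies
$$|\widehat V-V^\pi|\le20H^2\sqrt{\frac{B\,G_H\,\iota}{n}}.$$
Consequently, for $\varepsilon\le1/8$ and a universal constant $c$,
$$N^*\le\frac{c\,dBH^4G_H}{\varepsilon^2}\log\frac{dBHG_H}{\varepsilon}.$$

For finite $C$ and $L$, define
$$\Psi=(6H\log B\,\log C\,\log L)^{1/3}.$$
Lemma 1 gives $G_H\le e^\Psi$.

**Theorem 3 (Accuracy of the kernel estimator).** Suppose that Assumption 1 and Conditions 1–3 hold with finite parameters. Let $z=3^{-1/3}\Psi$, and choose $k=\lceil z/\log B\rceil$ and $p=2\lceil z/(2\log L)\rceil$. If
$$n\ge144\,BL^2H^4\varepsilon^{-2}\exp\big(9^{1/3}\Psi\big),$$
then the kernel estimator is $\varepsilon$-accurate with probability at least $3/4$.

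The proofs are in Appendices A.3 and A.4.

### 4.2 Propagation of the Excess Error

For a sequence of functions $f=(f_t)$, let $e_t(\tau)=\|\operatorname{ex}_\tau(f_t)\|_2$. When $C=\infty$, we use the next two lemmas only if $\|f_{t+k}\|_\infty\le\tau$, and we then read $\sqrt C\,e_{t+k}(\tau)$ as zero.

**Lemma 4 (Excess inequality).** For every $f$ and every $\tau\ge0$,
$$\mathbb E\big[\operatorname{ex}_\tau(f_t)\,(f_t-P_{t,k}f_{t+k})\big]\ge e_t(\tau)^2-\sqrt C\,e_t(\tau)\,e_{t+k}(\tau).$$

The left-hand side can be estimated from data, which leads to the following recursion. Fix $q^\circ\in\prod_t\mathcal N_t$ with $\|q^\circ_t-Q_t\|_\infty\le\omega$ for all $t$.

**Lemma 5 (Recursion for accepted candidates).** With probability at least $1-\alpha$, the following statements hold.

(i) The candidate $q^\circ$ is accepted.

(ii) If $\widehat q$ is accepted and $f=\widehat q-q^\circ$, then for all $t$, $k$ and $\tau\in\{0,\omega,\dots,2H\}$,
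$$e_t(\tau)\le\sqrt C\,e_{t+k}(\tau)+18\beta_k.\tag{6}$$

The proofs are in Appendices A.1 and A.2.

The same threshold $\tau$ appears on both sides of (6). Thus the error below $\tau$ is not amplified, and only the excess is multiplied by $\sqrt C$. If $\tau$ is the maximum error at the end of an epoch, the excess starts from zero and contains only the noise generated within that epoch. Choosing a new threshold costs a factor $\sqrt L$, by (4).

There are therefore three costs in the squared error: $B$ for lengthening a block, $C$ for adding a block, and $L$ for adding an epoch. A budget $G$ covers as many layers as there are triples of weight at most $G$. This number grows as $(\log G)^3$.

## 5 Lower Bound Analysis

This section shows that no estimator can avoid these three costs. We state the lower bound and the resulting characterization, and then construct the hard problems.

### 5.1 Main Lower Bound

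**Theorem 6 (Minimax lower bound).** Let $B\ge2$, $C\ge16BH^2$, $L>1$, $d\le L$ and $\varepsilon\le1/8$, where $C$ and $L$ may be infinite. Then
$$N^*\ge\frac{G_H\big(B,\ C/(8BH^2),\ L\big)}{400H\varepsilon^2}.$$
The bound holds even for problems with two actions and state-independent policies.

**Corollary 7 (The cube-root law).** Suppose in addition that $C$ and $L$ are finite, and let
$$\vartheta=\Big(1-\frac{\log(8BH^2)}{\log C}\Big)^{1/3}.$$
Then, for a universal constant $c$,
$$\frac{e^{\vartheta\Psi}}{50\,CL\,\varepsilon^2}\le N^*\le c\,C^3L^2\,\frac{\log(1/\varepsilon)}{\varepsilon^2}\,e^{\Psi}.$$
In particular, fix $B,L,d,\varepsilon$ and let $H\to\infty$.

(i) If $C=H^a$ for a constant $a>2$, then $\log N^*=\Theta\big((H\log H)^{1/3}\big)$.

(ii) If $\log H=o(\log C)$ and $\log C=o(\sqrt H)$, then
$$\log N^*=(1+o(1))\,(6H\log B\,\log C\,\log L)^{1/3}.$$

The proofs are in Appendix B.3.

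### 5.2 Construction of the Hard Problems

**The schedule.** Let $D=C/(8BH^2)\ge2$ and $G=G_H(B,D,L)$. Take the schedule formed by the triples with $L^jD^iB^k<G$. It occupies at most $H-1$ layers, and we call the remaining layers the *tail*. Every omitted triple has weight at least $G$, so
$$L^jD^iB^{k_{j,i}}\ge G,\qquad L^jD^{I_j}\ge G,\qquad L^J\ge G.\tag{7}$$

**The reward levels.** Let $\eta=1/(4H)$ and $\kappa=1/(1-2\eta)$. Starting from $v_0=2\varepsilon$, define
$$v_{j+1}=\frac{\kappa^{I_j-1}}{\sqrt L-1+\kappa^{I_j-1}}\,v_j,\qquad x_{j,i}=\kappa^i(v_j-v_{j+1}).$$
For $L=\infty$, there is at most one epoch and $v_1=0$. For finite $L$, substitution gives
$$v_{j+1}+x_{j,I_j-1}=\sqrt L\,v_{j+1}.\tag{8}$$
Bernoulli's inequality gives $\kappa^H\le2$. Since $v_{j+1}\le\kappa^{I_j}v_j/\sqrt L$ and there are at most $H$ blocks,
$$v_j\le4\varepsilon L^{-j/2},\qquad x_{j,i}\le4\varepsilon L^{-j/2}.\tag{9}$$
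In particular, all these numbers are at most $1/2$.

**The dynamics.** The actions are $0$ and $1$. The target policy always takes action $1$, and the behavior policy takes it with probability $1/B$. Each state has one of three *types*: the *unmarked* type $\mathsf u$, or one of the *marked* types $\mathsf m_0$ and $\mathsf m_1$. The first layer of each epoch and each tail layer contain a single state, of type $\mathsf m_1$. We call all other layers *ordinary*.

The problem depends on an unknown sign $\sigma\in\{-1,1\}$. Rewards take the values $\pm1$, and they are independent fair signs unless a mean is specified below. Suppose that layer $t$ lies in block $(j,i)$ and layer $t+1$ lies in block $(j,i')$ of the same epoch.

- *Reset* (action $0$). From any state, the next state is marked with probability $D^{-i'-1}$. If marked, it has type $\mathsf m_1$ with probability $\eta$ and type $\mathsf m_0$ otherwise.
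- *Hold* (action $1$, $i'=i$). The type is unchanged.
- *Gate* (action $1$, $i'=i+1$). The transition is given by the following table.

| Current type | Next type | Probability | Mean reward |
|---|---|---|---|
| $\mathsf u$ | $\mathsf u$ | $1$ | $0$ |
| $\mathsf m_1$ | $\mathsf u$ | $1$ | $\sigma x_{j,i}$ |
| $\mathsf m_0$ | $\mathsf u$ | $\eta/(1-\eta)$ | $-\sigma x_{j,i}$ |
| $\mathsf m_0$ | $\mathsf m_1$ | $(1-2\eta)/(1-\eta)$ | $0$ |

In the last layer of epoch $j$, both actions lead to the single state of the next layer. Action $1$ at a marked state there has mean reward $\sigma x_{j,I_j-1}$. In layer $H$, both actions have mean reward $\sigma v_J$.

**The states.** An ordinary layer $t$ has one unmarked state and $K$ marked states with labels $1,\dots,K$, where $K$ is a large multiple of $4H$. An unknown set $Z_t$ of $\eta K$ labels has type $\mathsf m_1$, and the other labels have type $\mathsf m_0$. A transition first draws the next type and then draws a uniformly random state of that type. The learner thus sees whether a state is marked, but it is not told which marked type the state has.

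### 5.3 Properties of the Hard Problems

**Lemma 8 (Validity).** For every $\sigma$ and $(Z_t)$, we have $V^\pi=2\sigma\varepsilon$, and Conditions 1 and 2 hold. After an independent random tag is added to each state, Assumption 1 and Condition 3 hold with a feature map that does not depend on $\sigma$ or $(Z_t)$.

The *visible trajectory* records the actions, the rewards, and whether each state is marked. Let $\mathbb P_\sigma$ be its law under $b$.

**Lemma 9 (Information in one trajectory).** $\operatorname{KL}(\mathbb P_1\,\|\,\mathbb P_{-1})\le96H\varepsilon^2/G$.

The proofs are in Appendices B.1 and B.2. The reason for Lemma 9 is that a reset restores exactly the mixture of marked types for which the two nonzero reward means at a gate cancel. A gate therefore reveals the sign only after a whole block without a reset. The remaining informative rewards are either rare or small, as quantified by (7).

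## 6 The Role of Coverage and of Trajectories

This section examines which parts of the setting produce the cube root. We first change the form of the data, then remove the coverage conditions, and finally give a numerical illustration.

### 6.1 Effect of Trajectory Data

Suppose that the learner receives, independently for each layer $t$, $n$ independent transitions $(S_t,A_t,R_t,S_{t+1})$ with $X_t\sim\mu_t$. Let $N^*_{\rm tr}$ be the minimax sample complexity for such data, still under Assumption 1 and Conditions 1–3.

**Proposition 10 (Independent transitions).** The bounds of Theorem 2 hold for transition data with $G_H(B,\infty,L)$ in place of $G_H$. Conversely, let $B\ge2$, $32BH^2\le C<\infty$, $1<L<\infty$, $d\le L$ and $\varepsilon\le1/8$. With $D=C/(16BH^2)$,
$$\log\big(400H\varepsilon^2N^*_{\rm tr}\big)\ge\sqrt{2H\log B\,\log L\cdot\frac{\log D}{\log(BC)}}-\log(DL).$$

The proof is in Appendix B.4. In both regimes of Corollary 7, $N^*_{\rm tr}$ is superpolynomial in $N^*$. Trajectories thus reduce the sample complexity substantially, although they do not make it polynomial.

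### 6.2 Effect of the Coverage Conditions

Theorems 2 and 6 also allow $C=\infty$ and $L=\infty$. Together with Lemma 1 and Proposition 10, they give the following values in the regime of Corollary 7(ii). Each entry is exact up to a factor $1+o(1)$, and overlap is assumed throughout.

| Data | Concentrability | Feature coverage | Logarithm of the sample complexity |
|---|---|---|---|
| Trajectories | no | no | $H\log B$ |
| Trajectories | yes | no | $(2H\log B\log C)^{1/2}$ |
| Trajectories | no | yes | $(2H\log B\log L)^{1/2}$ |
| Transitions | yes | yes | $(2H\log B\log L)^{1/2}$ |
| Trajectories | yes | yes | $(6H\log B\log C\log L)^{1/3}$ |

The cube root therefore requires trajectories and both coverage conditions.

### 6.3 A Numerical Illustration

We illustrate the upper bound when every finite parameter equals $2$. With $m$ finite parameters, $G_H=2^\ell$, where $\ell$ is the least integer with $\binom{\ell+m}{m}\ge H$.

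| $H$ | Overlap only | One coverage condition | Both conditions |
|---|---|---|---|
| $10$ | $2^{9}$ | $2^{3}$ | $2^{2}$ |
| $100$ | $2^{99}$ | $2^{13}$ | $2^{7}$ |
| $1000$ | $2^{999}$ | $2^{44}$ | $2^{17}$ |

For $H=10$ and both conditions, the schedule has three epochs, with block lengths $(3,2,1)$, $(2,1)$ and $(1)$. Blocks whose noise is amplified more on its way to the first layer are shorter.

## 7 Conclusions

We studied off-policy evaluation from trajectories when only the target policy is linearly realizable. Under overlap, concentrability and feature coverage, the sample complexity is at most exponential in the cube root of the horizon. A lower bound of the same form rules out any guarantee that is polynomial in $H,d,B,C,L$ and $1/\varepsilon$. Both bounds follow from the same schedule, and the order of the exponent is attained by a convex program.

Several questions remain. The lower bound does not cover concentrability coefficients below $16BH^2$, where the sample complexity may be smaller. We do not know whether an efficient estimator can attain the leading constant. It would also be useful to treat an unknown behavior policy.

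## Appendix A. Proofs for the Upper Bounds

### A.1 Proof of the Excess Inequality

**Proof of Lemma 4.** Let $\psi=\operatorname{ex}_\tau(f_t)$ and $g=|\operatorname{ex}_\tau(f_{t+k})|$. Pointwise,
$$\psi f_t=\psi^2+\tau|\psi|,\qquad|f_{t+k}|\le\tau+g.$$
Since $P_{t,k}$ is a Markov operator, $|P_{t,k}f_{t+k}|\le\tau+P_{t,k}g$. The terms containing $\tau$ cancel, leaving
$$\psi\,(f_t-P_{t,k}f_{t+k})\ge\psi^2-|\psi|\,P_{t,k}g.$$
Take expectations and apply the Cauchy–Schwarz inequality and (3) with $p=2$. If $\|f_{t+k}\|_\infty\le\tau$, then $g=0$ and (3) is not needed. ∎

### A.2 Proof of the Recursion for Accepted Candidates

**Proof of Lemma 5.** We use Bernstein's inequality in the following form. Suppose that a random variable has variance at most $v$ and differs from its mean by at most $M$. Then, with probability at least $1-2e^{-\iota}$, the average of $n$ independent copies is within $\sqrt{2v\iota/n}+2M\iota/(3n)$ of the mean.

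Every test function satisfies $|\psi|\le2H$, and every candidate satisfies $|\delta_{t,k}(q)|\le3HW_{t,k}$. By (2),
$$|\psi\,\delta_{t,k}(q)|\le6H^2B^{k-1},\qquad\mathbb E[\psi^2\delta_{t,k}(q)^2]\le9H^2B^{k-1}\|\psi\|_2^2.$$
Also, $0\le\psi^2\le4H^2$ and $\mathbb E[\psi^4]\le4H^2\|\psi\|_2^2$. There are at most $H^2(3n)^{3d+1}$ choices of $(t,k,q_t,q_{t+k},q',\tau)$. With probability at least $1-\alpha$, all of them therefore satisfy
$$\big|(\widehat{\mathbb E}-\mathbb E)[\psi\,\delta_{t,k}(q)]\big|\le5\beta_k\|\psi\|_2+8\beta_k^2,\tag{10}$$
$$\big|\widehat{\mathbb E}[\psi^2]-\|\psi\|_2^2\big|\le3\beta_1\|\psi\|_2+3\beta_1^2.\tag{11}$$
We work on this event.

Write $y=\|\psi\|_2$ and $\widehat y=(\widehat{\mathbb E}[\psi^2])^{1/2}$. If $|\widehat y-y|>4\beta_1$, then
$$|\widehat y^{\,2}-y^2|>4\beta_1(\widehat y+y)\ge3\beta_1y+4\beta_1^2,$$
which contradicts (11). Hence $|\widehat y-y|\le4\beta_1\le4\beta_k$.

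By (1) and $\omega\le\beta_k$, we have $|\mathbb E[\delta_{t,k}(q^\circ)\mid X_t]|\le2\beta_k$. Together with (10), this gives
$$\big|\widehat{\mathbb E}[\psi\,\delta_{t,k}(q^\circ)]\big|\le7\beta_ky+8\beta_k^2\le7\beta_k\widehat y+36\beta_k^2,$$
which proves (i).

Now let $\widehat q$ be accepted. The function $\psi=\operatorname{ex}_\tau(f_t)$ is one of its test functions, and for this choice $y=e_t(\tau)$. By (1),
$$(f_t-P_{t,k}f_{t+k})(X_t)=\mathbb E[\delta_{t,k}(q^\circ)-\delta_{t,k}(\widehat q)\mid X_t].$$
Using (10) and (5), we obtain
$$\mathbb E[\psi(f_t-P_{t,k}f_{t+k})]\le2\beta_ky+(5\beta_ky+8\beta_k^2)+(7\beta_k\widehat y+36\beta_k^2)\le14\beta_ky+72\beta_k^2.$$
Lemma 4 then yields
$$y^2\le\big(\sqrt C\,e_{t+k}(\tau)+14\beta_k\big)\,y+72\beta_k^2.$$
If $y\le18\beta_k$, then (6) holds directly. Otherwise, divide by $y$ and use $72\beta_k^2/y\le4\beta_k$. ∎

### A.3 Proof of the Bound for the Clipping Estimator

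**Proof of Theorem 2.** We work on the event of Lemma 5 and set $f=\widehat q-q^\circ$. Take $H$ triples of smallest weight. Decreasing a coordinate strictly decreases a finite weight, so these triples form a schedule for layers $1,\dots,H$. Every block satisfies
$$L^jC^iB^{k_{j,i}-1}\le G_H.\tag{12}$$
Let $T_j$ be the first layer of epoch $j$, and let $T_J=H+1$.

Fix an epoch $j$. Let $\tau$ be the least nonnegative multiple of $\omega$ with $\tau\ge\|f_{T_{j+1}}\|_\infty$. Then $\tau\le2H$ and $e_{T_{j+1}}(\tau)=0$. Apply (6) to the blocks of this epoch, from last to first. This gives
$$e_{T_j}(\tau)\le18\beta_1\sum_{i<I_j}\big(C^iB^{k_{j,i}-1}\big)^{1/2}.$$
We have $\|f_{T_j}\|_2\le\tau+e_{T_j}(\tau)$. By (4), $\tau\le\sqrt L\,\|f_{T_{j+1}}\|_2+\beta_1$. Hence
$$\|f_{T_j}\|_2\le\sqrt L\,\|f_{T_{j+1}}\|_2+19\beta_1\sum_{i<I_j}\big(C^iB^{k_{j,i}-1}\big)^{1/2}.$$
In the last epoch, $\tau=0$ and the first term is absent. If $L=\infty$, this is the only epoch. If $C=\infty$, each epoch has one block. The argument thus covers these cases as well.

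Unrolling the recursion and using (12) for each of the at most $H$ blocks gives
$$\|f_1\|_2\le19\beta_1\sum_{j,i}\big(L^jC^iB^{k_{j,i}-1}\big)^{1/2}\le19H\beta_1\sqrt{G_H}.$$
Adding $\|q_1^\circ-Q_1\|_2\le\beta_1$ and applying the last inequality in (2) proves the error bound.

For $\alpha=1/4$, we have $\iota=O(d\log(3Hn))$. Solving $n\ge400BH^4G_H\iota/\varepsilon^2$ for $n$ gives the bound on $N^*$. ∎

### A.4 Proof of the Bound for the Kernel Estimator

**Proof of Theorem 3.** Let $g_r(w)=\mathbb E[\widehat g_r(w)]$ for fixed $w$. Write $g$ and $\widehat g$ for the vectors obtained by stacking over $r$. The true parameter $w^*=(\theta_{t_r})_r$ is feasible by (4), and $g(w^*)=0$ by (1).

Set $w_m=0$, and let $\phi=0$ on the terminal layer. Then $\widehat g_r(w)$ is the product of an average of $n$ independent matrices with the vector
$$\big(1,\ w_r/(H\sqrt L),\ w_{r+1}/(H\sqrt L)\big).$$
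For feasible $w$, this vector has squared norm at most $3$. Each matrix has squared Frobenius norm at most $H^2(1+2L)W^2\le3LH^2W^2$, where $W$ is its importance weight. By (2),
$$\mathbb E\Big[\sup_w|\widehat g(w)-g(w)|^2\Big]\le\frac{9mLH^2B^{k-1}}{n},$$
with the supremum taken over feasible $w$. By Markov's inequality, with probability at least $3/4$,
$$\sup_w|\widehat g(w)-g(w)|\le\xi:=6H\sqrt{mLB^{k-1}/n}.$$
On this event, $|g(\widehat w)|\le|\widehat g(\widehat w)|+\xi\le|\widehat g(w^*)|+\xi\le2\xi$. Hence $\sum_r|g_r(\widehat w)|\le2\sqrt m\,\xi$.

Let $\Delta_r=\widehat w_r-w^*_r$, and let $F_r=\phi^\top\Delta_r$ on layer $t_r$, with $F_m=0$. By (1),
$$\big\langle\Delta_r^{\otimes(p-1)},g_r(\widehat w)\big\rangle=\mathbb E\big[F_r^{p-1}\big(P_{t_r,\,t_{r+1}-t_r}F_{r+1}-F_r\big)\big].$$
Since $p$ is even, Hölder's inequality and (3) give
$$\|F_r\|_p^p\le C^{1/p}\|F_r\|_p^{p-1}\|F_{r+1}\|_p+|\Delta_r|^{p-1}|g_r(\widehat w)|.$$
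By (4), $|\Delta_r|\le\sqrt L\,\|F_r\|_p$. Therefore,
$$\|F_r\|_p\le C^{1/p}\|F_{r+1}\|_p+L^{(p-1)/2}|g_r(\widehat w)|.$$
Unroll this recursion, and use $m-1\le H/k$, $m\le H$ and (2). We obtain
$$|\widehat V-V^\pi|\le12H^2\sqrt{\frac{B^kL^pC^{2H/(kp)}}{n}}.$$
Since $z^3=2H\log B\log C\log L$, the choices of $k$ and $p$ give $B^k\le Be^z$, $L^p\le L^2e^z$ and $C^{2H/(kp)}\le e^z$. The claim follows from $3z=9^{1/3}\Psi$. ∎

## Appendix B. Proofs for the Lower Bounds

### B.1 Verification of Realizability and Coverage

**Proof of Lemma 8.** Condition 1 holds by the definition of the policies.

*Values.* In the tail, $Q_t=\sigma v_J$. We claim that in block $(j,i)$,
$$Q_t(s,1)=\begin{cases}\sigma v_{j+1},&s\text{ unmarked},\\ \sigma(v_{j+1}+x_{j,i}),&s\text{ marked}.\end{cases}\tag{13}$$
Note that (13) gives the value $\sigma v_j$ at the first layer of epoch $j$. We argue by backward induction. In the last layer of an epoch, (13) follows from the definition of the rewards. It is preserved by a hold, and by a gate for the types $\mathsf u$ and $\mathsf m_1$. For type $\mathsf m_0$ at a gate, the identity $(1-2\eta)x_{j,i+1}=x_{j,i}$ gives
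$$\sigma Q_t(s,1)=v_{j+1}+\frac{-\eta x_{j,i}+(1-2\eta)x_{j,i+1}}{1-\eta}=v_{j+1}+x_{j,i}.$$
This proves (13), and hence $V^\pi=\sigma v_0=2\sigma\varepsilon$.

The value of action $0$ is $\sigma(v_{j+1}+D^{-i'-1}x_{j,i'})$ at a reset, and $\sigma v_{j+1}$ in the last layer of an epoch. Thus $Q_t=\sigma\bar q_t$, where $\bar q_t$ is a known function of the action and of whether the state is marked.

*Features.* If $L=\infty$, take $\phi=(\bar q_t,0,\dots,0)$, which has norm at most one by (9). Suppose that $L$ is finite. By (8), $v_{j+1}\le\bar q_t\le\sqrt L\,v_{j+1}$ throughout epoch $j$. In the tail, $\bar q_t$ is a positive constant. Hence
$$\varphi=\frac{\bar q_t}{\sqrt L\,\|\bar q_t\|_2}$$
takes values in $(0,1]$ and has second moment $1/L$. The law of the marks and actions does not depend on $\sigma$ or $(Z_t)$, so neither does $\varphi$.

For $d=1$, take $\phi=\varphi$. For $d\ge2$, add to each state a tag $\zeta$, drawn independently and uniformly from the $2(d-1)$ signed coordinate vectors of $\mathbb R^{d-1}$. Set $\phi=(\varphi,\sqrt{1-\varphi^2}\,\zeta)$. Then $|\phi|=1$, the function $Q_t$ is a multiple of the first coordinate, and
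$$\mathbb E[\phi\phi^\top]=\operatorname{diag}\Big(\frac1L,\ \frac{1-1/L}{d-1}I_{d-1}\Big)\succeq\frac1LI,$$
because $d\le L$.

*Concentrability.* Suppose that $C$ is finite. Under every policy, the label and the tag are uniform given the type. Each action has behavior probability at least $1/B$. It therefore suffices to bound the ratio of type probabilities by $8H^2D$. Only ordinary layers need to be considered.

Let $t$ be an ordinary layer in block $(j,i)$. The behavior policy resets in layer $t-1$ with probability at least $1/2$. Under $b$, type $\mathsf u$ thus has probability at least $1/4$, and each marked type has probability at least $\eta D^{-i-1}/2$.

We claim that, under any policy, the state in layer $t$ is marked with probability at most $HD^{-i}$. This is trivial for $i=0$, so let $i\ge1$. Within an epoch, action $1$ never marks an unmarked state. A marked state that survives a gate acquires type $\mathsf m_1$, and type $\mathsf m_1$ does not survive a gate. The epoch also starts in type $\mathsf m_1$. A marked state in block $(j,i)$ therefore requires a reset that produced a marked state in block $(j,i-1)$ or $(j,i)$. Each such reset does so with conditional probability at most $D^{-i}$, and a union bound over layers proves the claim.

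The ratio of type probabilities is thus at most $\max\{4,\,2HD/\eta\}=8H^2D$. ∎

### B.2 Proof of the Information Bound

**Proof of Lemma 9.** Call a marked state *fresh* if a reset has led into one of the layers of the current block, up to and including the current layer. Call it *stale* otherwise. The visible history determines which case holds.

A stale state has type $\mathsf m_1$. Indeed, its block was entered either at the start of an epoch or through a gate, and only holds have occurred since. A fresh state has type $\mathsf m_1$ with conditional probability $\eta$, given the visible history, for either sign $\sigma$. This is because the last reset drew the type independently of the past, and the subsequent holds do not distinguish the marked types.

Under $b$, the actions are independent and do not depend on the states. Conditioning on the time of the last reset shows that, in any layer of block $(j,i)$,
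$$\mathbb P_\sigma(\text{fresh})\le D^{-i-1}.\tag{14}$$
A stale state in the last layer of block $(j,i)$ requires action $1$ in the preceding $k_{j,i}-1$ layers. If $i\ge1$, it also requires type $\mathsf m_0$, and hence a fresh state, in the last layer of block $(j,i-1)$. By (14), in the last layer of block $(j,i)$,
$$\mathbb P_\sigma(\text{stale})\le D^{-i}B^{-(k_{j,i}-1)}.\tag{15}$$

Consider a fresh state at a gate. It becomes unmarked with probability $\eta$ through type $\mathsf m_1$, and with probability $\eta$ through type $\mathsf m_0$. The two mean rewards are opposite, so the reward is a fair sign given that the next state is unmarked. It is also a fair sign if the next state is marked. The conditional law of this visible step therefore does not depend on $\sigma$.

We now apply the chain rule for relative entropy. Two $\pm1$-valued variables with means $x$ and $-x$, where $0\le x\le1/2$, have relative entropy $x\log\frac{1+x}{1-x}\le3x^2$. Only three kinds of steps contribute, and we bound them using (9), (14) and (15).

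1. Action $1$ at a stale state in the last layer of block $(j,i)$ contributes at most $48\varepsilon^2L^{-j}D^{-i}B^{-k_{j,i}}$.
2. Action $1$ at a fresh state in the last layer of epoch $j$ contributes at most $48\varepsilon^2L^{-j}D^{-I_j}$.
3. Layer $H$ contributes at most $48\varepsilon^2L^{-J}$.

By (7), each contribution is at most $48\varepsilon^2/G$. There are at most $2H$ of them. ∎

### B.3 Proofs of the Main Lower Bound and the Cube-Root Law

**Proof of Theorem 6.** Suppose that $n\le G/(400H\varepsilon^2)$, and choose $K\ge32H^2n^2$. Draw the sets $Z_t$ independently and uniformly among sets of size $\eta K$. Let $\mathbb M_\sigma$ be the resulting law of the full data set. The tags are independent of everything else and can be ignored.

Condition on the types, actions and rewards of all $n$ trajectories. Their law does not depend on $(Z_t)$, so the labels in different layers remain independent. In one layer, two given marked visits share a label with probability at most $1/(\eta K)$. After averaging over $Z_t$, the joint law of the labels is invariant under permutations of $\{1,\dots,K\}$. Conditional on having no repetition, the labels are therefore a uniformly random tuple of distinct labels, whatever the marked types are.

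Consider the ideal data set obtained from $n$ visible trajectories by attaching uniformly random distinct labels to the marked visits in each ordinary layer. By the preceding paragraph, its law is within total variation distance
$$H\binom n2\frac1{\eta K}\le\frac1{16}$$
of $\mathbb M_\sigma$. Attaching the labels does not involve $\sigma$. Lemma 9 and Pinsker's inequality now give
$$\operatorname{TV}(\mathbb M_1,\mathbb M_{-1})\le\frac18+\sqrt{\frac n2\cdot\frac{96H\varepsilon^2}{G}}\le\frac18+\sqrt{0.12}<\frac12.$$

By Lemma 8, all problems in the two mixtures are valid and share the same states, initial distribution, policies and features. Their values are $2\sigma\varepsilon$. An estimator that is $\varepsilon$-accurate with probability $3/4$ on each of them would be positive with probability at least $3/4$ under $\mathbb M_1$, and at most $1/4$ under $\mathbb M_{-1}$. This contradicts the bound on total variation. ∎

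**Proof of Corollary 7.** By Lemma 1, $G_H(B,D,L)\ge e^{\vartheta\Psi}/(BDL)$. Since $400HBD\le50C$, Theorem 6 gives the lower bound.

For the upper bound, use $G_H\le e^\Psi$, $d\le L$ and $BH^4\le C^2$ in Theorem 2. Since $G_H\le B^{H-1}$, the logarithmic factor there is $O(CL\log(1/\varepsilon))$.

In both asymptotic regimes, $\log(CL)=o(\Psi)$. Moreover, $\vartheta\to(1-2/a)^{1/3}$ in case (i), and $\vartheta\to1$ in case (ii). ∎

### B.4 Proof of the Result for Independent Transitions

**Proof of Proposition 10.** For the upper bound, impose (5) only for $k=1$. These tests involve one transition at a time. Since $S_{t+1}$ has its behavior distribution when $X_t\sim\mu_t$, Condition 1 gives $\|P_{t,1}g\|_2\le\sqrt B\,\|g\|_2$. Hence (6) holds for $k=1$ with $B$ in place of $C$. Repeat Appendix A.3 with blocks of length one, indexed by $H$ pairs $(j,i)$ of smallest weight $L^jB^i$. This gives the factor $G_H(B,\infty,L)$.

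For the lower bound, set
$$k=1+\Big\lceil\frac{\log(16HD)}{\log B}\Big\rceil,\qquad h=\lceil H/k\rceil,$$
and let $G$ be the $h$th smallest of the numbers $L^jD^i$. Use the construction of Section 5.2 with one block of length $k$ for each pair satisfying $L^jD^i<G$. These blocks occupy at most $(h-1)k\le H-1$ layers, and the last two inequalities in (7) remain valid.

We make one change, proceeding forward through the blocks. Let $\varsigma$ be the behavior probability of a stale state in the last layer of block $(j,i)$. The bounds (14) and (15) do not depend on how a reset divides its marked probability between the two types. Hence $\varsigma\le\eta D^{-i-1}/4$. In the reset leading into this last layer, replace $\eta$ by
$$\eta'=\eta-\frac{(1-\eta)\,\varsigma}{(1-1/B)\,D^{-i-1}}\in[\eta/2,\eta].$$
Stale states have type $\mathsf m_1$, and earlier resets in the block produce this type in proportion $\eta$. In the last layer of the block, we therefore have
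$$\mathbb P(\mathsf m_1)-\eta\,\mathbb P(\text{marked})=(1-\eta)\varsigma+(\eta'-\eta)(1-1/B)D^{-i-1}=0.$$

The two marked types have equal values, so the change preserves realizability and the feature construction. It at most doubles the concentrability bound, which becomes $16BH^2D=C$.

By the cancellation in Appendix B.2, the law of a visible transition at a gate is now independent of $\sigma$. Only the last layers of epochs and layer $H$ carry information. In the last layer of epoch $j$, the state is marked with probability at most $2D^{-I_j}$. By (7) and (9), the relative entropy of one visible transition per layer is again at most $96H\varepsilon^2/G$.

The label argument of Appendix B.3 applies with $2n$ visits per layer and a correspondingly larger $K$. It gives $N^*_{\rm tr}\ge G/(400H\varepsilon^2)$. Finally, Lemma 1 gives
$$\log G\ge\sqrt{2(H/k)\log D\,\log L}-\log(DL),$$
and $k\log B\le\log(16B^2HD)\le\log(BC)$. ∎

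## Appendix C. Derivation of the Bounds on the Growth Factor

**Proof of Lemma 1.** Let $\mathcal Z(\ell)$ be the set of nonnegative integer vectors $z\in\mathbb Z^m$ with $\sum_ra_rz_r\le\ell$. Then $\log G_H$ is the least $\ell$ for which $\mathcal Z(\ell)$ has at least $H$ elements.

The disjoint unit cubes $z+[0,1)^m$, for $z\in\mathcal Z(\ell)$, cover the simplex $\{y\ge0:\sum_ra_ry_r\le\ell\}$. They are contained in the corresponding simplex at level $\ell+\sum_ra_r$. Comparing volumes gives
$$\frac{\ell^m}{m!\prod_ra_r}\le\#\mathcal Z(\ell)\le\frac{(\ell+\sum_ra_r)^m}{m!\prod_ra_r}.$$
The first inequality gives the upper bound on $\log G_H$, and the second gives the lower bound. ∎
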